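# When does Chain-of-Thought Help? A Classification of Markovian Reasoning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Dong and Lei model step-wise reasoning as a Markov chain and ask which structural property of a task decides whether Chain-of-Thought (CoT) outperforms direct inference. We answer the computational form of this question for arbitrary stochastic kernels on a fixed number of states. The deciding quantity is the *periodicity gap* $\gamma$, the least error with which composed skills can act as a nontrivial permutation group. For every library of skills, the optimal depth of polynomial-size direct inference on $T$-step tasks is
$$\Theta\left(1+\frac{\log\min\{T,1/\gamma\}}{\log\log T}\right).$$
More generally, every task over a fixed library reduces in constant depth to multiplication in the groups that the library contains. This extends the Barrington–Thérien classification ($\mathsf{AC}^0$, $\mathsf{ACC}^0$, $\mathsf{NC}^1$) from deterministic automata to Markov chains, with no mixing or alignment assumption. The same gap governs learning from final answers, which takes quasipolynomial time if $\gamma>0$ and has exponential statistical-query cost if $\gamma=0$. Whether given skills generate a library with $\gamma=0$ is undecidable.

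## 1 Introduction

CoT lets a model solve a multi-step problem by writing down one intermediate state at a time. Wang, Dong and Lei (2026) describe this process as a Markov chain, in which each relation in the prompt applies a stochastic kernel to a latent state. They prove sample-complexity upper bounds for a counting rule and identify two influences on those bounds: the alignment of the kernels and their noise. Upper bounds for one rule do not determine when *every* direct method must fail. We therefore return to their motivating question in the following form.

> *For which families of noisy skills can the intermediate steps be omitted, and at what cost?*

For deterministic skills, algebraic automata theory gives an answer. The parallel complexity of a composition is governed by the permutation groups that the skills generate. Noise changes this in both directions. It can destroy a group, since a noisy counter gradually loses its count. It can also hide a group, since repeating unreliable steps may produce an almost perfect permutation. A chain may do both at once, on different time scales, while keeping other information forever.

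We show that all of this behavior is controlled by how accurately the skills can permute disjoint *sets* of states. Our contributions are as follows.

1. **A classification of Markov chains by their groups.** A whole trajectory can be generated in constant depth, using only gates for those groups that the skills implement with small error. This gives the stochastic version of the Barrington–Thérien theorem (Theorem 4.1 and Corollary 4.3).
2. **A tight account of noise.** We determine the optimal depth of direct inference for every library, up to a constant factor (Theorem 4.2). We also obtain an exact criterion for a single aligned task with a no-op relation (Corollary 4.4).
3. **Consequences for learning and for measurement.** The gap determines when trajectories give an exponential advantage as training data (Theorem 4.5). No decidable condition on the generating skills can replace it (Theorem 4.6).

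## 2 Related Works

**Deterministic state tracking.** Products in a finite monoid can be computed in $\mathsf{AC}^0$ if its subgroups are trivial and in $\mathsf{ACC}^0$ if they are solvable. Otherwise they are $\mathsf{NC}^1$-complete (Chandra et al., 1985; Barrington, 1989; Barrington and Thérien, 1988). Liu et al. (2023) use the underlying Krohn–Rhodes theory to construct shallow transformers, and Petty et al. (2026) build a state-tracking hierarchy on these monoid classes. In the model of Li et al. (2024), constant-depth transformers of polynomial width without CoT compute exactly nonuniform $\mathsf{AC}^0$ at constant precision, and $\mathsf{TC}^0$ at logarithmic precision. We therefore state our inference results for circuits.

**Probabilistic automata.** Maler (1995) and Carlsson and Yu (2015) decompose a probabilistic automaton through a semigroup of deterministic maps. That semigroup can contain groups which the noise has made useless. For example, every representation of "flip with probability $3/4$" as a random map uses the flip. Rabin (1963) reduces a probabilistic automaton to a deterministic one when its acceptance probability is bounded away from the threshold on *all* words. We make no such assumption, and our kernels may vary with time. Our undecidability proof adapts the amplification gadget of Gimbert and Oualhadj (2010).

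**Learning with and without CoT.** Joshi et al. (2025) and Hanneke et al. (2026) compare the two kinds of supervision for autoregressive models. Abbe et al. (2024) propose globality as the obstacle to direct learning. Giapitzakis et al. (2025) prove statistical-query hardness for a family of permutation automata, and Allchin (2026) observes related failures experimentally. Cheng (2026) learns random deterministic automata from final labels in polynomial time. Our bounds concern worst-case tasks over any library of stochastic kernels.

## 3 Markovian Modeling

The state space is $[k]$ for a fixed $k\ge2$, and $T$ is large. Unless stated otherwise, constants depend only on $k$ and on the margin $\Delta$ below.

A **task** consists of an alphabet of at most $T^2$ relations, a stochastic $k\times k$ matrix $P^{(t)}_a$ for each step $t\in[T]$ and relation $a$, and a readout $\varphi:[k]\to[k]$. On input $(x_0,r_1,\dots,r_T)$, the trajectory evolves by
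$$x_t\sim P^{(t)}_{r_t}(x_{t-1},\cdot),$$
and the answer is $\varphi(x_T)$. The task is *aligned* if $P^{(t)}_a$ does not depend on $t$. The analysis of Wang et al. fixes one relation sequence, whereas here that sequence is part of the input.

A **library** is a set of stochastic matrices that contains the identity and is closed under products and limits. Thus composite skills count as skills. A task is *over* a library if all its kernels belong to it. For any set $\mathcal K$ of kernels containing the identity, $\mathcal K^n$ denotes the set of products of $n$ members.

Let $U_1,\dots,U_j\subseteq[k]$ be disjoint and nonempty. A kernel $P$ **implements** a permutation $h\in S_j$ with error $\delta$ if
$$P(x,U_{h(i)})\ge1-\delta\qquad\text{for all }i\text{ and all }x\in U_i.$$
Errors add under composition. A set $\mathcal K$ implements a group $H\le S_j$ with error $\delta$ if, for one choice of the sets $U_i$, every $h\in H$ is implemented with error $\delta$ by some member of $\mathcal K$.

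**Definition 3.1 (Gap).** Let $\mathcal G$ be a class of finite groups containing the trivial groups. The gap $\gamma_{\mathcal G}(\mathcal K)$ is the infimum of the errors with which $\mathcal K$ implements a group outside $\mathcal G$, or $1$ if there is no such group. The *periodicity gap* $\gamma(\mathcal K)$ is the case where $\mathcal G$ consists of the trivial groups. We write $\gamma_{\rm sol}(\mathcal K)$ when $\mathcal G$ consists of the solvable groups.

For a library, the infimum is attained by compactness. The gap also has algebraic and spectral descriptions. A *subgroup* of a library is a subset that forms a group under multiplication, whose identity may be any idempotent matrix.

**Lemma 3.2.** Let $\mathcal S$ be a library.

(a) Its subgroups are finite. It has a nontrivial subgroup if and only if $\gamma(\mathcal S)=0$, and a nonsolvable subgroup if and only if $\gamma_{\rm sol}(\mathcal S)=0$.

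(b) Let $\rho$ be the distance from the eigenvalues of members of $\mathcal S$ to the roots of unity of orders $2,\dots,k$. Then $\gamma(\mathcal S)\le C\rho^{c}$ and $\rho\le C\gamma(\mathcal S)^{c}$, where $c,C>0$ depend only on $k$.

## 4 Theoretical Analysis

### 4.1 Direct Inference

CoT samples the answer in $T$ sequential steps, each of which consults one row of one kernel. We model direct inference by a nonuniform circuit with NOT gates and unbounded fan-in AND and OR gates. Inputs are one-hot encoded, and depth is at least one. A *$\mathcal G$-gate* multiplies any number of elements of a group in $\mathcal G$ acting on at most $k$ points.

Fix $\Delta\in(0,1/2]$. Following the hard-max objective of Wang et al., a circuit **solves** a task if it returns the most likely answer on every input where that answer leads all others by at least $\Delta$.

**Theorem 4.1 (Parallel simulation).** Let $\mathcal K$ contain the identity and all kernels of a task, and put
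$$\Lambda=\min\{T,\ 1/\gamma_{\mathcal G}(\mathcal K^{k!T})\}.$$
There is a distribution over circuits with $\mathcal G$-gates, of size $T^{O(1)}$ and depth $O(1+\log\Lambda/\log\log T)$, whose output on every input is within total variation $T^{-2}$ of the trajectory $(x_1,\dots,x_T)$. A deterministic circuit obeying the same bounds solves the task.

Without group gates, this depth is optimal for every library.

**Theorem 4.2 (Optimal depth).** Fix a sufficiently large exponent $C$. Let $D(\mathcal S,T)$ be the least depth at which circuits of size $T^C$ solve all $T$-step tasks over the library $\mathcal S$. Then
$$D(\mathcal S,T)=\Theta\left(1+\frac{\log\min\{T,1/\gamma(\mathcal S)\}}{\log\log T}\right).$$
The constants depend only on $k$, $\Delta$ and $C$. The lower bound holds for an aligned task with two relations.

The library, and hence the noise level, may depend on $T$. By Lemma 3.2(b), the formula also holds with $\min\{1,\rho\}$ in place of $\gamma(\mathcal S)$.

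Recall that $\mathsf{AC}^0$ allows constant depth and polynomial size, $\mathsf{ACC}^0$ adds gates that count modulo a constant, and $\mathsf{ACC}^0\subseteq\mathsf{TC}^0\subseteq\mathsf{NC}^1$.

**Corollary 4.3 (Trichotomy).** Every fixed library falls into exactly one row of the following table.

| Subgroups of the library | All tasks can be solved in | Some aligned task is |
|---|---|---|
| All trivial | $\mathsf{AC}^0$ | |
| All solvable, some nontrivial | $\mathsf{ACC}^0$ | outside $\mathsf{AC}^0$ |
| Some nonsolvable | $\mathsf{NC}^1$ | $\mathsf{NC}^1$-hard |

For fixed alphabets in the model of Li et al., constant-precision transformers can therefore dispense with CoT exactly in the first row. Logarithmic-precision transformers can do so in the first two rows, and in the third only if $\mathsf{TC}^0=\mathsf{NC}^1$.

The next statement concerns one task and involves no limits of kernels.

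**Corollary 4.4 (A single task).** Let $\mathcal K$ be a fixed finite set of kernels containing the identity, and consider the aligned task with one relation for each member. It can be solved in $\mathsf{AC}^0$ for every readout if and only if $\gamma(\mathcal K^T)\ge(\log T)^{-O(1)}$.

### 4.2 Chain of Thought as Supervision

Now suppose that the kernels are unknown. The coordinates $x_0,r_1,\dots,r_T$ are independent with known laws, and the readout is known. An example contains an input together with either its trajectory or only its answer. The *error* of a predictor is the total variation distance between its predicted answer law and the true one, averaged over inputs. Two answer laws are *$\alpha$-close* if this average is at most $\alpha$.

A statistical-query (SQ) learner requests expectations of $[-1,1]$-valued functions of an example, up to a tolerance $\tau\le1$ (Kearns, 1998). Its *cost* is the larger of $1/\tau$ and the number of queries. Learners must succeed with probability at least $2/3$.

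**Theorem 4.5 (Learning).** Let $\mathcal S$ be a library, $\gamma=\gamma(\mathcal S)$ and $\Lambda=\min\{T,1/\gamma\}$.

(a) From trajectories, every task can be learned to error $1/T$ in time $T^{O(1)}$.

(b) From answers, every task over $\mathcal S$ can be learned to error $1/T$ in time $\exp((\Lambda\log T)^{O(1)})$. If the answer law is only $\alpha$-close to that of such a task, the error is $1/T+O(\sqrt\alpha)$.

Both algorithms can be run as SQ learners. The following lower bounds hold for SQ learning from answers.

(c) If $\gamma=0$, there is an $\varepsilon(\mathcal S)>0$ such that error $\varepsilon(\mathcal S)$ costs $2^{\Omega(T)}$, even for aligned tasks that reveal the entire final state.

(d) If $\gamma>0$, reaching error $1/(2k)$ on all answer laws $\alpha$-close to tasks over $\mathcal S$ costs $\Omega(2^{\min\{T,\alpha/\gamma\}/3})$.

(e) For each $\gamma\in[T^{-1/2},1/4]$, there is a two-state library with gap $\gamma$ for which error $1/T$ costs $T^{\Omega(\log T/\gamma)}$.

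For a fixed library, trajectories thus give an exponential SQ advantage exactly when $\gamma=0$. By (e), the quasipolynomial bound for $\gamma>0$ cannot be made polynomial in general.

**Theorem 4.6 (Undecidability).** No algorithm decides, given $k$ and finitely many rational stochastic $k\times k$ matrices, whether the library they generate has $\gamma=0$.

These results clarify the two factors studied by Wang et al.

- **Noise** affects the optimal depth only through the gap, up to constant factors.
- **Alignment** moves neither the depth formula nor the boundary of exponential learning cost. The upper bounds allow misaligned tasks, and the corresponding lower bounds use aligned ones.

## 5 Proof Sketch

We outline the proof of Theorem 4.1. Complete proofs are in the appendices.

Represent each kernel by a random map, as in coupling from the past (Propp and Wilson, 1996). We compute the compositions of these maps over all time intervals, in decreasing order of image size. At image size $j$, the remaining problem is to follow $j$ particles that never meet. Their unordered positions are available from the previous level, so only a permutation is missing.

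The random maps may generate groups that the kernels do not implement, so the deterministic theorem is insufficient. Instead, we cut time into stages in which a meeting is very unlikely. The particles can survive only a few stages. Within a stage, their laws are almost disjoint and define $j$ disjoint sets of states, which the circuit recovers from independent copies of the maps. When the same family of sets recurs, the intervening kernel implements a permutation of it. The gap forces these permutations to generate a group in $\mathcal G$.

A sampled particle may occasionally move to the wrong set. Each such move is an upcrossing of a bounded martingale, so there are few of them. This idea comes from the decomposition theory of nonhomogeneous chains (Blackwell, 1945; Sonin, 2008). Between these moves, group gates evaluate the composition by an induction resembling that for factorization forests (Simon, 1990). Only $(\Lambda\log T)^{O(1)}$ pieces remain, and multiplying them accounts for the depth.

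## 6 Examples

**Noisy modular addition with memory.** Take two registers with values modulo a fixed integer. An *add* relation adds a constant to the first register and then, with probability $\nu$, makes that register uniform. A *store* relation copies the first register into the second. This chain need not forget, since a stored value can persist forever.

The generated library has $\nu/4\le\gamma\le\nu$. The additions give the upper bound. For the lower bound, suppose that a word cyclically permutes at least two sets with error $\delta<1$.

- If it contains both an add and a store, its square erases the initial state with probability at least $\nu$, so $2\delta\ge\nu/2$.
- If it is a nonempty word of adds, any two rows with the same second register overlap by at least $\nu$, so $\delta\ge\nu/2$.
- Otherwise it is idempotent, so $\delta\ge1/3$.

Constant-depth direct inference is therefore possible exactly when $\nu\ge(\log T)^{-O(1)}$.

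**Unreliable moves.** On six states, take a no-op and, for each $x\ne y$, a relation that moves $x$ to $y$ with probability $1/2$. Every finite product has a positive diagonal, so none implements a nontrivial permutation exactly. However, $O(\log T)$ repetitions make a move reliable up to error $T^{-2}$, and three moves through the sixth state exchange any two of the other five. The task therefore simulates products in $S_5$ and is $\mathsf{NC}^1$-hard.

## 7 Conclusion and Discussions

On a fixed state space, the computational value of intermediate steps is governed by the groups that the skills can implement and by the accuracy with which they do so.

**Implications for implicit thinking.** Theorem 4.1 generates the entire trajectory in parallel. A task with positive gap therefore needs only a constant number of rounds of hidden computation, however long its memory is.

**Limitations and future directions.** Our constants grow quickly with $k$. The transformer consequences concern what can be represented, and do not say what gradient descent finds. The learning results assume independent relations, and their lower bounds are for statistical queries. We leave open the correct dependence on $k$, and which noisy libraries can be learned from answers in polynomial time.

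## References

- Abbe, Bengio, Lotfi, Sandon, Saremi (2024). How far can transformers reason? The globality barrier and inductive scratchpad. *NeurIPS*.
- Ajtai (1983). $\Sigma^1_1$-formulae on finite structures. *Ann. Pure Appl. Logic* 24.
- Allchin (2026). When does reward teach state? arXiv:2607.11953.
- Barrington (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. *JCSS* 38.
- Barrington, Thérien (1988). Finite monoids and the fine structure of $\mathsf{NC}^1$. *JACM* 35.
- Blackwell (1945). Finite non-homogeneous chains. *Ann. Math.* 46.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Bochnak, Coste, Roy (1998). *Real Algebraic Geometry*.
- Carlsson, Yu (2015). A prime decomposition of probabilistic automata. arXiv:1503.01502.
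- Chandra, Fortune, Lipton (1985). Unbounded fan-in circuits and associative functions. *JCSS* 30.
- Cheng (2026). Polynomial-time learning of random automata from one label per word. arXiv:2611.32959.
- Fagin, Klawe, Pippenger, Stockmeyer (1985). Bounded-depth, polynomial-size circuits for symmetric functions. *TCS* 36.
- Giapitzakis, Fountoulakis, Nichani, Lee (2025). On the statistical query complexity of learning semiautomata. arXiv:2510.04115.
- Gimbert, Oualhadj (2010). Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*.
- Hanneke, Mehalel, Moran (2026). Sample complexity of autoregressive reasoning. arXiv:2604.12013.
- Hofmann, Mostert (1966). *Elements of Compact Semigroups*.
- Joshi et al. (2025). A theory of learning with autoregressive chain of thought. *COLT*.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM* 45.
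- Li, Liu, Zhou, Ma (2024). Chain of thought empowers transformers to solve inherently serial problems. *ICLR*.
- Linial, Mansour, Nisan (1993). Constant depth circuits, Fourier transform, and learnability. *JACM* 40.
- Liu, Ash, Goel, Krishnamurthy, Zhang (2023). Transformers learn shortcuts to automata. *ICLR*.
- Maler (1995). A decomposition theorem for probabilistic transition systems. *TCS* 145.
- Paz (1971). *Introduction to Probabilistic Automata*.
- Petty, Merrill, Sabharwal (2026). A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094.
- Propp, Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms* 9.
- Rabin (1963). Probabilistic automata. *Information and Control* 6.
- Simon (1990). Factorization forests of finite height. *TCS* 72.
- Smolensky (1987). Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*.
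- Sonin (2008). The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections* 4.
- Wang, Dong, Lei (2026). When does chain-of-thought help: a Markovian perspective. arXiv:2603.00306.

## Appendix A. Preliminaries and Core Lemma

In this appendix and in B.1, write $\gamma=\gamma_{\mathcal G}(\mathcal K^{k!T})$ and $B=\Lambda\log_2T$. For the definitions and the lemma below, assume $\gamma>1/T$.

**Random maps.** Fix an input and put $X_t=P^{(t)}_{r_t}$. Draw maps $F_t:[k]\to[k]$ with all values $F_t(x)\sim X_t(x,\cdot)$ independent. For $0\le s\le t\le T$, set
$$X_{s,t}=X_{s+1}\cdots X_t,\qquad F_{s,t}=F_t\circ\cdots\circ F_{s+1}.$$
Then $(F_{0,t}(x_0))_t$ has the law of the trajectory. The *rank* of an interval $[s,t]$ is the size of the image of $F_{s,t}$. Passing to a subinterval cannot decrease the rank. Concatenated intervals share endpoints.

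**Runs.** Fix $j\in[k]$. An interval is *elementary* if it has length one or rank greater than $j$.

Let $A_u$ be the image of $F_{v,u}$ for the largest $v\le u$ such that $[v,u]$ has rank at most $j$. Put $A_u=\varnothing$ if there is no such $v$. If $[s,u]$ has rank at most $j$, then $A_u$ contains the image of $F_{s,u}$. Hence
$$\operatorname{rank}[s,u]=j\quad\Longrightarrow\quad A_u=F_{s,u}([k]).\tag{1}$$
An interval $[s,t]$ is a *run* if $|A_u|=j$ for all $u\in[s,t]$ and $F_u(A_{u-1})=A_u$ for $s<u\le t$. Its *value* is the bijection $A_s\to A_t$ induced by $F_{s,t}$.

**Colors.** Set
$$\theta_0=\frac{\gamma}{(30k)^k},\qquad\theta_{\ell+1}=\theta_\ell^3,\qquad\zeta=\theta_{k^2+1},\qquad\eta=\Big(\frac{\zeta}{6k^2}\Big)^2.$$
Note that $1/\eta\le B^{O(1)}$. Let $c_u(x,y)=\Pr[x,y\in A_u]$, allowing $x=y$.

A *color* is a pair $\kappa=(\ell,\Gamma)$ with $0\le\ell\le k^2$ and $\Gamma\subseteq[k]^2$. There are $O(1)$ colors. A color is *valid at $u$* if
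$$c_u\ge\theta_\ell/2\ \text{ on }\Gamma,\qquad c_u\le2\theta_\ell^3\ \text{ outside }\Gamma.$$
It is *partite* if $\{x:(x,x)\in\Gamma\}$ splits into $j$ nonempty parts so that distinct members $x,y$ satisfy $(x,y)\in\Gamma$ exactly when they lie in different parts. The color determines these parts as an unordered family.

For partite $\kappa$, let $H_\kappa$ be the group generated by those permutations of its parts that members of $\mathcal K^T$ implement with error $\theta_0$. Each element of $H_\kappa$ is a product of fewer than $k!$ generators. Thus $\mathcal K^{k!T}$ implements $H_\kappa$ with error $k!\,\theta_0<\gamma$, and so
$$H_\kappa\in\mathcal G.\tag{2}$$

**Tame runs.** A *valid coloring* assigns a valid color to each time. Given one, call $u$ *marked* if its color is partite and $A_u$ consists of one state from each part. If $u<v$ are marked times of the same color $\kappa$ in a run, the value of $[u,v]$ induces a permutation $\sigma_{u,v}$ of the parts of $\kappa$. A run is *$N$-tame* if both of the following hold:

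1. Every subinterval with no marked time in its interior is a concatenation of at most $N$ elementary intervals.
2. For all marked times $u<v$ in the run with a common color $\kappa$, we have $\sigma_{u,v}\in H_\kappa$.

Being elementary, being a run and being $N$-tame all pass to subintervals of positive length.

**Lemma A.1 (Core lemma).** For every constant $C$ there is an $N\le B^{O(1)}$ such that the following holds with probability at least $1-T^{-C}$. Simultaneously for all valid colorings, every run is a concatenation of at most $N$ intervals, each elementary or $N$-tame.

*Proof.* Call an interval *short* if its rank exceeds $j$ with probability greater than $\eta$. This property is deterministic and passes to subintervals.

*Step 1: particles that are unlikely to meet.* Fix a time $s$ and a tuple $a=(a_1,\dots,a_j)$ of distinct states. The *particles* started from $(s,a)$ are the processes $F_{s,u}(a_i)$, with laws $\nu_i^u=X_{s,u}(a_i,\cdot)$. Let $t^*=t^*(s,a)$ be the last time in $[s,T]$ at which they are all distinct with probability at least $1-\eta$.

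Particles at distinct states use independent values of $F_t$. They can therefore be coupled with independent chains $Y^1,\dots,Y^j$, so that the two systems agree up to and including the first meeting. In particular,
$$\sum_x\nu_i^{t^*}(x)\,\nu_{i'}^{t^*}(x)\le\eta\qquad(i\ne i').$$
Partition $[k]$ into $V_1,\dots,V_j$ by assigning $x$ to an index that maximizes $\nu_i^{t^*}(x)$. If $x\notin V_i$, then $\nu_i^{t^*}(x)\le\sqrt\eta$. Hence $\nu_i^{t^*}(V_i)\ge1-k\sqrt\eta$.

For $u\in[s,t^*]$, define
$$h_i^u(x)=X_{u,t^*}(x,V_i),\qquad W_i^u=\{x:h_i^u(x)\ge3/4\}.$$
Since $\sum_ih_i^u=1$, the sets $W_i^u$ are disjoint. Markov's inequality applied to $1-h_i^u$ gives $\nu_i^u(W_i^u)\ge1-4k\sqrt\eta$.

Call $u\in[s,t^*]$ *ripe* if $[s,u]$ is not short. The ripe times form a final segment of $[s,t^*]$, possibly empty. For ripe $u$, (1) shows that with probability at least $1-2\eta-4k^2\sqrt\eta\ge1-\zeta$,
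$$A_u=\{Y_u^1,\dots,Y_u^j\}\quad\text{and}\quad Y_u^i\in W_i^u\text{ for all }i.\tag{3}$$

*Step 2: colors identify the sets that are permuted.* Let $u$ be ripe and let $(\ell,\Gamma)$ be valid at $u$. Write $\theta=\theta_\ell$, so that $\zeta\le\theta^3$. By (3), $c_u(x,y)$ is within $\zeta$ of
$$\begin{cases}\nu_i^u(x)&\text{if }x=y\in W_i^u,\\ \nu_i^u(x)\,\nu_{i'}^u(y)&\text{if }x\in W_i^u,\ y\in W_{i'}^u,\ i\ne i',\\ 0&\text{otherwise.}\end{cases}$$
Pairs in the third case lie outside $\Gamma$. Put $U_i^u=\{x\in W_i^u:(x,x)\in\Gamma\}$. Then
$$\nu_i^u(x)\ge\theta/3\ \text{ for }x\in U_i^u,\qquad\nu_i^u([k]\setminus U_i^u)\le\zeta+3k\theta^3\le4k\theta^3.\tag{4}$$
In particular, $U_i^u$ contains every most likely state of $\nu_i^u$. If $x\in U_i^u$ and $y\in U_{i'}^u$ with $i\ne i'$, then $c_u(x,y)\ge\theta^2/9-\theta^3>2\theta^3$, so $(x,y)\in\Gamma$. The color is therefore partite, with parts $U_1^u,\dots,U_j^u$.

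Suppose that ripe times $u<v$ have the same valid color $\kappa$. Then $U_i^u\mapsto U_i^v$ permutes the parts of $\kappa$. Since $\nu_i^v=\nu_i^uX_{u,v}$, (4) gives, for $x\in U_i^u$,
$$X_{u,v}(x,[k]\setminus U_i^v)\le\frac{4k\theta^3}{\theta/3}\le\theta_0.$$
Consequently,
$$\text{the permutation }U_i^u\mapsto U_i^v\text{ belongs to }H_\kappa.\tag{5}$$

*Step 3: four likely events.* Let $n=\lceil C'\eta^{-1}\log T\rceil$ for a large constant $C'$. None of the following events refers to a coloring.

**(E1)** *Every short interval is a concatenation of at most $2n$ elementary intervals.*

Given a short interval $[s,t]$, put $s_0=s$, and let $s_{i+1}$ be the first time after $s_i$ at which $[s_i,s_{i+1}]$ has rank at most $j$, or $\infty$ if there is none. Every subinterval of $[s,t]$ is short. So, given the past at time $s_i\le t$, we have $s_{i+1}>t$ with probability greater than $\eta$. Each completed piece is a concatenation of at most two elementary intervals, and the remainder has rank greater than $j$. The failure probability for $[s,t]$ is at most $(1-\eta)^n$.

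**(E2)** *From every $(s,a)$, the following procedure has at most $n$ stages.*

Follow the particles until time $t^*(s,a)+1$. Stop if this time exceeds $T$ or two particles have met. Otherwise begin a new stage from the current time and tuple. By maximality of $t^*$, each stage is the last with conditional probability greater than $\eta$. The failure probability is at most $(1-\eta)^n$.

**(E3)** *For every $(s,a)$, the interval $[s,t^*]$ is a concatenation of at most $2k^2n+1$ intervals, each of length one or free of switches.*

Here a *switch* is a pair of times $u<v$ such that one particle lies in $W_i^u$ at time $u$ and in $W_{i'}^v$ at time $v$, with $i\ne i'$. Along each particle, $h_{i'}^u$ is a $[0,1]$-valued martingale. A switch takes it from at most $1/4$ to at least $3/4$. By optional stopping, each such upcrossing, once begun, is completed with conditional probability at most $1/3$. So, except with probability $k^23^{-n}$, these martingales make fewer than $k^2n$ upcrossings in total. Now cut greedily, just before and just after the first step that completes a switch, and continue from there.

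**(E4)** *For every $(s,a)$, at least one of any $n$ consecutive events $\mathcal E_i$ below occurs.*

Put $u_0=s$, and let $u_i$ be the first time after $u_{i-1}$ for which $[u_{i-1},u_i]$ is not short. Keep only those $u_i\le t^*$. These times are deterministic, and they are ripe for $i\ge1$. Let $M_u$ consist of one most likely state of each of $\nu_1^u,\dots,\nu_j^u$, and define
$$\mathcal E_i=\{\operatorname{rank}[u_{i-1},u_i]\le j\ \text{ and }\ A_{u_i}=M_{u_i}\}.$$
This event depends only on the maps $F_t$ with $u_{i-1}<t\le u_i$, so the events are independent. By (3), each has probability at least $k^{-k}-\zeta-\eta\ge\eta$. The failure probability is at most $T(1-\eta)^n$.

There are $T^{O(1)}$ intervals and pairs $(s,a)$. For large $C'$, all four events hold with probability at least $1-T^{-C}$.

*Step 4: decomposing a run.* Assume (E1)–(E4), and fix any valid coloring. By Step 2, $\mathcal E_i$ implies that $u_i$ is marked. A subinterval of $[s,t^*(s,a)]$ with no interior mark therefore has fewer than $n$ of the times $u_i$ in its interior. Cut it at those times. Each piece becomes short or has length zero when its last step is removed. By (E1), the subinterval is a concatenation of at most $n(2n+1)$ elementary intervals. Thus condition 1 of tameness holds inside every stage, provided $N\ge n(2n+1)$.

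Given a run $[s,t]$, start the particles from an ordering of $A_s$. They occupy exactly $A_u$ at every $u\in[s,t]$. By (E2), the run splits into at most $n$ pieces, each inside some $[s',t^*(s',a')]$, separated by single steps. In each piece, the portion up to the first ripe time, or the whole piece if it has none, is a concatenation of at most $2n+1$ elementary intervals by (E1). Use (E3) to cut the rest into single steps and switch-free intervals.

Consider marked times $u<v$ of color $\kappa$ in one of these switch-free intervals. Both are ripe. The particle in $U_i^u$ at time $u$ lies in some $U_{i'}^v$ at time $v$, and $i'=i$ because there is no switch. Hence $\sigma_{u,v}$ is the permutation in (5), which proves condition 2. There are $O(n^2)$ pieces in total, so some $N=O(n^2)$ suffices. ∎

## Appendix B. Proofs of the Main Theorems

### B.1 Proof of Theorem 4.1 (Parallel simulation)

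Call a circuit *cheap* if it has size $T^{O(1)}$ and depth $O(1+\log\Lambda/\log\log T)$.

Every fan-in-two circuit of size $T^{O(1)}$ and depth $O(\log B)$ can be made cheap. Cut it into slices of depth $\lfloor\log_2\log_2T\rfloor$. Each output of a slice depends on at most $\log_2T$ inputs of that slice, so it has a DNF with at most $T$ terms. In particular, adding $B^{O(1)}$ bits and composing $B^{O(1)}$ maps on $[k]$ are cheap.

A *table* lists the correct values of some runs.

**Lemma B.1 (Merging).** Let $N\le B^{O(1)}$. Given a table containing all runs of length one, a cheap circuit computes a table containing every run that is a concatenation of at most $N$ intervals whose subintervals of positive length are all in the given table.

*Proof.* Treat all runs $I$ in parallel. Dyadic intervals are nested or have disjoint interiors, so the maximal dyadic subintervals of $I$ in the table partition $I$. They can be identified in constant depth. Every interval is a concatenation of $O(\log T)$ dyadic intervals. If $I$ satisfies the hypothesis, the partition therefore has at most $N'=O(N\log T)$ members.

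Let $Z$ be the set of their left endpoints. We sort $Z$ by the standard hashing method for sparse counting (see Fagin et al., 1985). The product of the pairwise differences in $Z$ has at most $(N')^2\log_2T$ prime factors. Hence some prime $q\le B^{O(1)}$ gives the members of $Z$ distinct residues. The circuit tests all such primes and selects the first that works.

For each $z\in Z$, count the residues occupied by members of $Z$ that are at most $z$. This is a sum of $q$ bits, and it gives the position of $z$ in $Z$. Place the values of the pieces in this order and compose them. If no prime works or a count exceeds $N'$, make no entry. ∎

**Randomness.** For each step $t$ and relation $a$, draw a random map from $P^{(t)}_a$ as in Appendix A, and hard-wire it. The input selects $F_1,\dots,F_T$ in constant depth. If $\gamma\le1/T$, then $B\ge T$ and composing these maps directly is cheap. Assume from now on that $\gamma>1/T$.

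Use $R=O(\zeta^{-2}\log T)\le B^{O(1)}$ independent copies of the maps. Fix an input. By Hoeffding's inequality and Lemma A.1, with probability at least $1-T^{-2}$ both of the following hold for every $j\in[k]$:

- Each $c_u(x,y)$ is within $\zeta$ of its empirical frequency over the copies.
- The conclusion of Lemma A.1 holds in each copy.

We work on this event. For $j=k,k-1,\dots,1$, we compute in every copy which intervals have rank at least $j$, together with their maps. Suppose that this has been done for ranks greater than $j$, which is vacuous for $j=k$.

**Step 1: sets and colors.** If $j=k$, then $A_u=[k]$. Otherwise, the interval defining $A_u$ consists of one step followed by an interval of rank greater than $j$. So $A_u$ is computable in constant depth, as are the runs and the values of the elementary runs.

Compute the empirical frequencies for $c_u$. There are $k^2$ of them, so for some $\ell\le k^2$ none lies in $[\theta_{\ell+1},\theta_\ell)$. Take the least such $\ell$, and let $\Gamma$ consist of the pairs with frequency at least $\theta_\ell$. Since $\zeta\le\theta_\ell^3$, this color is valid at $u$. The coloring depends on the copies, but Lemma A.1 covers all valid colorings at once.

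**Step 2: tame runs.** We compute their values by induction on the number of colors that occur at interior marked times. If that number is zero, use condition 1 and Lemma B.1.

Otherwise, let $[u,v]$ be tame, choose such a color $\kappa$, and let $w_1<\dots<w_q$ be its interior marked times of that color. The intervals $[u,w_1]$, $[w_i,w_{i+1}]$ and $[w_q,v]$ are tame and have fewer interior marked colors. Their values are therefore known. By condition 2, each $\sigma_{w_i,w_{i+1}}$ lies in $H_\kappa$.

Feed this permutation into position $w_i$ of an $H_\kappa$-gate, and feed the identity into all other positions. The gate is allowed by (2), and it returns $\sigma_{w_1,w_q}$. This determines the value of $[w_1,w_q]$, since $A_{w_1}$ and $A_{w_q}$ each have one state in every part. Two further compositions give the value of $[u,v]$.

The circuit need not test tameness. It tries this rule for every run and color, and makes an entry only if all required values are present and all gate inputs lie in $H_\kappa$. Every entry is then correct. There are $O(1)$ rounds, each of constant depth.

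**Step 3: all intervals of rank $j$.** Lemmas A.1 and B.1 now give the value of every run. Suppose that $[s,t]$ has rank at most $j$, and let $s'\ge s$ be the first time at which $[s,s']$ has rank at most $j$. The map $F_{s,s'}$ is known, because either $s'=s$ or $[s,s'-1]$ has rank greater than $j$.

By (1), $[s,t]$ has rank $j$ if and only if $[s,s']$ has rank $j$ and $[s',t]$ is a run. In that case, $F_{s,t}$ is $F_{s,s'}$ followed by the value of this run. This completes level $j$.

Each of the $k$ levels is cheap. At the end, output $(F_{0,t}(x_0))_t$ from the first copy. This proves the sampling statement.

**Derandomization.** There are at most $kT^{2T}$ inputs. By Hoeffding's inequality and a union bound, some list of $T^2$ circuits from our distribution has answer frequencies within $\Delta/4$ of the true probabilities on every input. The fraction of ones in a string can be estimated to any fixed additive error in $\mathsf{AC}^0$ (Ajtai, 1983). Estimate each frequency to within $\Delta/8$ and return an answer with the largest estimate. ∎

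### B.2 Proof of Lemma 3.2

(a) Let $G\subseteq\mathcal S$ be a group with identity $e$. The distributions fixed by $e$ form a simplex. Its vertices are the stationary laws of the recurrent classes of $e$, which have disjoint supports. Each $g\in G$ acts on this simplex as an affine bijection. It therefore permutes the vertices, and it implements that permutation on their supports with error zero. The action is faithful, because $g=eg$ and the rows of $e$ lie in the simplex. Thus $G$ is finite and is implemented exactly.

Conversely, suppose that $H$ is implemented exactly on some family of sets. The members of $\mathcal S$ that exactly implement elements of $H$ on this family form a compact semigroup $K$ with a homomorphism onto $H$. Every compact semigroup has an idempotent $e$ for which $eKe$ is a group (Hofmann and Mostert, 1966). Since $e$ maps to the identity, $eKe$ maps onto $H$. It is nontrivial or nonsolvable whenever $H$ is.

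(b) Let $f(P)$ be the least error with which $P$ cyclically permutes at least two disjoint nonempty sets. Let $g(P)$ be the distance from its spectrum to the specified roots of unity. Both functions are continuous and semialgebraic on the compact set of stochastic matrices. By Perron–Frobenius theory, both vanish exactly when $P$ has a periodic recurrent class. The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) gives $f\le Cg^c$ and $g\le Cf^c$. Finally, $\min_{\mathcal S}f\le\gamma(\mathcal S)\le k\min_{\mathcal S}f$. The first inequality follows by restricting to a cycle, and the second by taking powers. ∎

### B.3 Proofs of Theorem 4.2 and Its Corollaries

We use the following theorem of Smolensky (1987). For each prime $p$ there is a $c>0$ such that every depth-$d$ circuit computing the sum of $n$ bits modulo $p$ has size at least $c\,2^{cn^{1/(2d)}}$.

**Theorem 4.2.** Since $\mathcal S^{k!T}=\mathcal S$, the upper bound is Theorem 4.1 for the trivial groups.

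For the lower bound, put $\gamma=\gamma(\mathcal S)$. A nontrivial permutation group contains an element of prime order $p\le k$. Hence some $P\in\mathcal S$ cyclically permutes sets $U_0,\dots,U_{p-1}$ with error $\gamma$. Let relation $1$ apply $P$, let relation $0$ apply the identity, and let the readout distinguish the sets $U_i$.

Start in $U_0$ and use only relation $0$ after step $n=\min\{T,\lfloor1/(4\gamma)\rfloor\}$. With probability at least $3/4$, the answer encodes $r_1+\dots+r_n$ modulo $p$. The margin is at least $1/2$, so a solving circuit computes this sum. At size $T^C$, this forces $n^{1/(2d)}=O(\log T)$, which gives the claimed depth. ∎

**Corollary 4.3.** Barrington (1989) shows that multiplication in a fixed solvable group is in $\mathsf{ACC}^0$, and that multiplication in a fixed nonsolvable group is $\mathsf{NC}^1$-complete under constant-depth reductions.

The first two upper bounds now follow from Lemma 3.2(a) and Theorem 4.1. For the third, compose the random maps in a balanced tree and derandomize as in B.1.

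If $\gamma=0$, the task just constructed computes sums modulo $p$ and is outside $\mathsf{AC}^0$. If $\gamma_{\rm sol}=0$, take one relation for each element of an exactly implemented nonsolvable group, with a readout that distinguishes the permuted sets. Solving this task from one initial state in each set recovers the product in the group. ∎

**Corollary 4.4.** Sufficiency follows from Theorem 4.1. For necessity, choose a word of length $T$ that cyclically permutes a prime number $p$ of sets with error $\gamma(\mathcal K^T)$. Encode the bit $1$ by this word and the bit $0$ by $T$ no-ops. As above, a circuit for length $T^2$ computes the sum modulo $p$ of
$$n=\min\{T,\lfloor1/(4\gamma(\mathcal K^T))\rfloor\}$$
bits. There are finitely many readouts, so their depth and size bounds can be taken uniform. Smolensky's theorem gives $n\le(\log T)^{O(1)}$. ∎

### B.4 Proof of Theorem 4.5 (Learning)

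**(a)** Estimate every probability $\Pr[x_{t-1}=x,\ r_t=a,\ x_t=y]$ by a nonnegative number to within $T^{-6}$, and normalize to obtain kernels. The total variation error of a row, multiplied by the probability of using that row, is $O(T^{-6})$. Couple the true and estimated chains until they first disagree. There are $O(T^3)$ rows, so the error is $O(T^{-3})$.

**(b)** Linial et al. (1993) show that a Boolean circuit of size $M$ and depth $d$ has Fourier weight at most $2M\cdot2^{-D^{1/d}/20}$ above degree $D$.

Generate each input coordinate from its own uniform real number by inverting its distribution function. Except with total probability $T^{-4}$, the coordinates are determined by the first $O(\log T)$ binary digits of these numbers. This decoding has constant depth and polynomial size.

Compose the decoding with a sampling circuit from Theorem 4.1 for the trivial groups. The indicator of any answer $y$ is then within $O(T^{-2})$ in $L^2$ of a polynomial in the digits of degree
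$$D=(\log T)^{O(1+\log\Lambda/\log\log T)}=(\Lambda\log T)^{O(1)}.$$
Average over circuits and take the conditional expectation given the input. Both operations contract $L^2$. The probability of answer $y$, as a function of the input, is therefore within $O(T^{-2})$ of the span $\mathcal V$ of functions of at most $D$ coordinates. For an $\alpha$-close law, this distance increases by at most $\sqrt\alpha$.

The space $\mathcal V$ has an explicit orthonormal product basis of size $T^{O(D)}$. Estimate the coefficients of each answer probability in this basis to accuracy $T^{-C'D}$, for a large constant $C'$. Truncating a basis function at height $K$ changes its coefficient by at most $1/K$, so statistical queries suffice. Project the resulting prediction onto the probability simplex. This takes time $T^{O(D)}$ and gives error $O(T^{-2}+\sqrt\alpha)$.

The lower bounds use the usual variance argument for statistical queries (Blum et al., 1994).

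**Lemma B.2.** Let $\omega=e^{2\pi i/p}$. Let $\xi_s$ be a $\mathbb Z_p$-valued function of the input $r$, indexed by a random secret $s$. Suppose that
$$\mathbb E_s\big|\mathbb E_r\,\psi(r)\,\omega^{b\xi_s(r)}\big|^2\le\lambda\qquad\text{whenever }|\psi|\le1\text{ and }b\in\mathbb Z_p\setminus\{0\}.$$
Let the answer have law $\mu_{\xi_s(r)}$, where $d_{\rm TV}(\mu_0,\mu_1)\ge\beta$. A learner making $q$ queries of tolerance $\tau$ reaches error $\beta/(2p)$ with probability at most $p^2\lambda\,(q/\tau^2+4p^2/\beta^2)$.

*Proof.* Let $l$ be uniform in $\mathbb Z_p$ and independent of $r$. For any $|f|\le1$, Fourier expansion in the second argument gives
$$\mathbb E_s\big|\mathbb E_rf(r,\xi_s(r))-\mathbb E_{r,l}f(r,l)\big|^2\le p^2\lambda.\tag{6}$$
Fix the learner's randomness, and reply to each query as though the answer had law $\mu_l$. By (6) and Markov's inequality, all replies are valid except with probability $qp^2\lambda/\tau^2$.

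The resulting predictor $\hat\mu_r$ does not depend on $s$. For $f(r,l)=d_{\rm TV}(\hat\mu_r,\mu_l)$, the triangle inequality gives $\mathbb E_{r,l}f\ge\beta/p$. A second use of (6) bounds the probability of error at most $\beta/(2p)$ by $4p^4\lambda/\beta^2$. ∎

Suppose that $p$ is prime and $\xi_s(r)=\langle s,v(r)\rangle$ for a uniform vector $s$ over $\mathbb Z_p$. Expanding the square shows that the hypothesis holds with $\lambda=\Pr[v(r)=v(r')]$, where $r$ and $r'$ are independent inputs. All relations below are uniformly distributed.

**(c)** By Lemma 3.2(a), $\mathcal S$ contains a cyclic group $\{g^0,\dots,g^{p-1}\}$ of prime order. Fix $x_0$ so that $g^0(x_0,\cdot)\ne g^1(x_0,\cdot)$, and put $\mu_l=g^l(x_0,\cdot)$. Use $16T$ relations, with relation $a$ applying $g^{s_a}$ at every step. Then $v(r)$ counts the occurrences of each relation modulo $p$.

If $v(r)=v(r')$, no relation occurs exactly once among the $2T$ draws. At least $T$ draws then repeat an earlier one, so $\lambda\le\binom{2T}{T}8^{-T}\le2^{-T}$. Apply Lemma B.2 with $\beta=d_{\rm TV}(\mu_0,\mu_1)>0$.

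**(d)** The library implements $\mathbb Z_p$ with error $\gamma$ on some sets $U_0,\dots,U_{p-1}$, for a prime $p\le k$. Start in $U_0$, and use two relations and a readout that distinguishes these sets. Put $n=\min\{T,\lfloor\alpha/\gamma\rfloor\}$. At step $t\le n$, relation $a$ implements the shift by $s_{t,a}$. Later steps apply the identity.

The deterministic answer $\xi_s(r)=\sum_{t\le n}s_{t,r_t}$ is $\alpha$-close to the answer of this task. Apply Lemma B.2 with $\beta=1$ and $\lambda=2^{-n}$.

**(e)** The symmetric two-state kernels with flip probability at most $1-\gamma$ form a library with gap $\gamma$. Let $s$ be a uniform set of $d=\lfloor\ln T/(8\gamma)\rfloor$ steps. At these steps, relations $0$ and $1$ flip the state with probabilities $\gamma$ and $1-\gamma$. All other steps apply the identity.

From a fixed initial state, the answer law depends only on the parity $\xi_s(r)=\sum_{t\in s}r_t$, and $\beta=(1-2\gamma)^d\ge T^{-1/2}$. Distinct parities are orthonormal, so $\lambda=\binom Td^{-1}=T^{-\Omega(d)}$. Since $\beta/4\ge1/T$, Lemma B.2 proves the claim. ∎

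### B.5 Proof of Theorem 4.6 (Undecidability)

Given a rational probabilistic automaton, it is undecidable whether some word $w$ has acceptance probability $\pi(w)>1/2$ (Paz, 1971; Gimbert and Oualhadj, 2010). Let the automaton have state set $Z$ and initial state $z_0$.

Our chain has a sink $\bot$. Every other state consists of a bit and a control value, which is *idle*, *done*, or a *running* value $(\pm,z)$ with $z\in Z$. The generators below fix all states not mentioned, and change the bit only where stated.

- A letter of the automaton sends a running state to idle with probability $1/2$. Otherwise it updates $z$ as the automaton does.
- The generator `test` sends a running state to idle with probability $1/2$. Otherwise it sends $(+,z)$ to $(+,z_0)$ if $z$ accepts, sends $(-,z)$ to $(-,z_0)$ if $z$ rejects, and sends the other running states to idle.
- The generator `next` sends idle to $(+,z_0)$ or $(-,z_0)$ with equal probability. It sends $(+,z)$ to done while flipping the bit, and sends $(-,z)$ to $\bot$.
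- The generator `finish` sends done to idle and every other state to $\bot$.

Suppose that $\pi(w)>1/2$. The word
$$\big(\texttt{next}\,(w\,\texttt{test})^n\big)^N\ \texttt{next}\ \texttt{finish}$$
takes each idle state to the other with a probability that tends to
$$\frac{\pi(w)^n}{\pi(w)^n+(1-\pi(w))^n}$$
as $N\to\infty$. This tends to $1$ as $n\to\infty$, so $\gamma=0$.

Now suppose that $\pi(w)\le1/2$ for all $w$, and assume for a contradiction that $\gamma=0$. Then some limit $P$ of the kernels of words $w_n$ exactly cycles disjoint sets $U_0,\dots,U_{p-1}$, with $p\ge2$. These sets contain no state that is absorbing for $P$. After passing to a subsequence, one of two cases holds.

*Every $w_n$ contains `finish`.* Start from idle and read any word without `finish`. Each `next` equalizes the masses on the two signs, and letters scale them equally. Each `test` retains no larger a fraction of the $+$ mass than of the $-$ mass. The mass on done is therefore at most the mass on $\bot$, and hence at most $1/2$. Since $w_nw_n$ contains `finish` twice, $P^2$ sends every state to $\bot$ with probability at least $1/2$. This is impossible, because $P^2$ preserves $\bigcup_iU_i$.

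*No $w_n$ contains `finish`.* The done states are then absorbing, so the sets $U_i$ contain only idle and running states. Choose $x\in U_0$ and $x'\in U_1$ with $P(x,x')>0$. They carry the same bit, and their rows in $P$ have disjoint supports. Since $P$ is not the identity, we may assume that all $w_n$ begin with the same generator. If it is a letter or `test`, both $x$ and $x'$ move to the same idle state with probability at least $1/2$, so their rows overlap. If it is `next`, one of $x,x'$ is running and moves to an absorbing state. Both outcomes are contradictions.

Thus $\gamma=0$ if and only if some word is accepted with probability greater than $1/2$. ∎
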